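# CERTIFYING COMPLETE TRAINING SETS FOR RELATIONAL GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relational graph neural network (R-GNN) with max aggregation and fixed depth distinguishes only finitely many kinds of objects, called colors. Every class of planning states therefore has a finite *complete* training set, one that contains all its colors. We ask whether a finite experiment can prove that a given training set is complete. Suppose the set has $n$ colors after $L$ rounds of refinement, and round $L$ splits none of its color classes. We show that if no state with at most $2b(bn)^{L-1}$ objects has a new color, then no state of any size has a new color in any round. The class must be closed under deleting objects, in a weak sense that covers Gripper and Ferry, and $b$ is a constant of the class. Without the condition on round $L$, no such bound exists. As a consequence, for classes defined by universal invariants, completeness for two layers is undecidable, while completeness for all depths at once is decidable. We also give a second test that inspects only states of linear size, and that succeeds at some size exactly when one finite training set serves all depths.

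## 1 INTRODUCTION

General policies are learned on small planning instances and applied to large ones (Ståhlberg et al., 2022). This can fail when large instances contain local structures that small ones lack (Yehudai et al., 2021). For R-GNNs with max aggregation, Anonymous (2027) proves that at each depth some finite training set contains everything the encoder can compute on an object. For Gripper and Ferry, domain-specific arguments give sets that work at every depth. That work leaves the completeness of a given sample to experiment, and reports that its larger test instances produce no new embedding vectors.

In this paper, we ask: *when does seeing nothing new prove that there is nothing new to see?* Some assumption must link large states to small ones, and the natural one is that objects can be deleted. Even then there is an obstacle. A color records what an object does *not* see as well as what it sees. To preserve the color of one object we must keep some of its neighbors, to preserve theirs we must keep further objects, and these may again be neighbors of the first. The process need not stop before it has used the whole state.

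We show that it stops early if the experiment exhibits two plateaus: larger states bring no new colors, and one more round of refinement brings no new distinctions within the training set. The proof orders objects by simulation. As a set of objects grows, each member can rise in this order only a few times, and the members that can no longer rise form a self-contained part of the state.

Our contributions are:

- An **impossibility result** (Section 4.1): at any fixed depth of at least two, no plateau in size alone certifies completeness, and completeness is undecidable.
- A **stopping rule** (Section 4.2): the two plateaus together certify completeness for all sizes and depths. The bound is polynomial in the number of observed colors for fixed $L$, and it holds for predicates of any arity.
- A **test of linear size** (Section 4.3), which turns bounds like those for Gripper and Ferry into finite checks.

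## 2 BACKGROUND

**States.** We identify a *state* $s$ with the input of the encoder: a finite nonempty set of objects and a set of atoms over finitely many predicates, goal atoms included. Each object $o$ has the atom $\mathsf{object}(o)$. For a nonempty set $X$ of objects, the *restriction* $s[X]$ keeps the objects in $X$ and the atoms whose arguments all belong to $X$. We say that these atoms *lie in* $X$. Nullary atoms survive every restriction and are otherwise ignored. We write $\mathcal S$ for a class of states, taken up to renaming of objects.

**Colors.** We use the colors of Anonymous (2027). In round $0$, every object has the color $c_s^{(0)}(o)=*$. An atom $p(o_1,\dots,o_\kappa)$ with $o_i=o$ gives $o$ the *pattern*
$$\big(p,\,i,\,c_s^{(t)}(o_1),\dots,c_s^{(t)}(o_\kappa)\big).$$
If $\Pi_s^{(t)}(o)$ is the set of these patterns, then $c_s^{(t+1)}(o)=\big(c_s^{(t)}(o),\Pi_s^{(t)}(o)\big)$. Each round has finitely many possible colors, and a color determines all earlier ones. The *stable color* of an object is the sequence of its colors in all rounds. For arity at most two, stable colors are the classes of bisimulation with inverse roles.

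**Complete training sets.** A *training set* $T$ is a finite nonempty subset of $\mathcal S$. It *covers* a state $s$ at round $L$ if every round-$L$ color of $s$ occurs in $T$. It is *complete for $L$ layers* if it covers every state of $\mathcal S$ at round $L$, and *uniformly complete* if this holds for all $L$.

Objects with equal round-$L$ colors are *twins*: they receive the same messages and embeddings in every $L$-layer R-GNN with max aggregation (Anonymous, 2027, Lemma 1). Our notion of completeness thus implies the one of that paper, which asks that every object have a twin in $T$.

## 3 SHRINKABLE CLASSES

A class is *hereditary* if it contains all restrictions of its states. Planning classes are rarely hereditary, since a car cannot be kept without its location. We use a weaker condition. For $s\in\mathcal S$, call a set $X$ of objects

- *admissible* if $s[X]\in\mathcal S$;
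- *$t$-faithful* if every $o\in X$ has the same round-$t$ color in $s[X]$ as in $s$;
- *faithful* if it is $t$-faithful for all $t$.

Every set is $0$-faithful. A set is $1$-faithful if each of its objects keeps an atom for every predicate and position in which it occurs.

**Definition 1** (Shrinkable class). Let $b\ge2$. A class $\mathcal S$ is *$b$-shrinkable* if, in each of its states:

- (S1) every atom lies in an admissible set of at most $b$ objects;
- (S2) the union of two admissible sets is admissible;
- (S3) every $1$-faithful set that contains an admissible set is admissible.

A hereditary class is $b$-shrinkable for every $b\geq 2$ that bounds the arities. This includes the finite models of any universal first-order sentence.

**Gripper and Ferry.** Consider the two single-goal classes of Anonymous (2027). In Gripper, a set is admissible exactly when it contains both rooms, both grippers, the goal ball and the carried balls. These are at most seven objects, and an atom mentions at most one further ball. The class is therefore $8$-shrinkable.

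In Ferry, a set is admissible exactly when it contains the goal car, the goal location, the ferry's location, the car on board if there is one, and the location of each of its parked cars. The last requirement is preserved by unions and holds in every $1$-faithful set. The class is $7$-shrinkable.

## 4 CERTIFYING A TRAINING SET

### 4.1 A plateau in size is not enough

The obvious experiment fixes the depth and looks for new colors in ever larger states. It is inconclusive already for two layers, the depth used by Anonymous (2027).

**Theorem 1** (No stopping rule at fixed depth, proof in Appendix A.2). *Fix $L\ge2$.*

*(a) There is a finite set $T$ of states such that, for every $m$, some hereditary class containing $T$ has the following properties: $T$ covers at round $L$ all its states with fewer than $m$ objects, and $T$ is not complete for $L$ layers.*

*(b) Given a universal sentence and a training set of its finite models, it is undecidable whether the set is complete for $L$ layers.*

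*Both parts also hold for completeness in terms of twins, for any embedding size of at least two bits.*

The example behind (a) is a hub joined to a long directed cycle. All neighbors of the hub have a successor, and this stops being true when part of the cycle is deleted.

### 4.2 Plateaus in size and depth suffice

The cycle does leave a trace in small states: its restrictions are paths, whose colors keep splitting in later rounds. Our main result says that such a trace is unavoidable.

**Definition 2** (Settled training set). A training set $T$ is *settled at round* $L\ge1$ if any two objects of states in $T$ with equal round-$(L-1)$ colors have equal round-$L$ colors.

This is a property of $T$ alone. Every $T$ is settled at some round no larger than its number of stable colors, because each unsettled round increases the number of colors.

**Theorem 2** (Stopping rule, proof in Appendix A.3). *Let $\mathcal S$ be $b$-shrinkable. Let $T$ be a training set that is settled at round $L$ and has $n$ colors in that round, and let*
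$$M=2b\,(bn)^{L-1}.$$
*If $T$ covers at round $L$ every state of $\mathcal S$ with at most $M$ objects, then $T$ is uniformly complete. Moreover, every atom of every state of $\mathcal S$ then lies in an admissible faithful set of at most $M/2$ objects.*

The theorem assumes nothing about degrees, density or the true number of colors in $\mathcal S$. The number $n$ counts only the colors that were observed.

**Corollary 1** (Decidability). *Given a universal sentence and a training set of its finite models, it is decidable whether the set is uniformly complete. The same holds for any $b$-shrinkable class with known $b$ and decidable membership.*

To decide it, refine $T$ until it is settled and check the finitely many states with at most $M$ objects. An uncovered state refutes uniform completeness, and otherwise Theorem 2 proves it. Compared with Theorem 1(b), the stronger guarantee is the one that can be checked.

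Theorem 2 also yields a fact about finite structures that does not mention learning.

**Corollary 2** (Small witnesses, proof in Appendix A.4). *For every finite set of predicates there is a function $F$ such that every state with more than $k$ stable colors has a restriction with at most $F(k)$ objects and more than $k$ stable colors.*

### 4.3 A test of linear size

The bound $M$ is large for realistic $n$ and $L$. Much smaller states suffice if we ask that the twins be found inside the tested state. Call a state *$N$-reducible* if each of its atoms lies in an admissible faithful set of at most $N$ objects.

**Theorem 3** (Linear test, proof in Appendix A.5). *Let $\mathcal S$ be nonempty and $b$-shrinkable.*

*(a) If every state of $\mathcal S$ with at most $bN$ objects is $N$-reducible, then every state of $\mathcal S$ is. The states with at most $N$ objects then form a uniformly complete training set.*

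*(b) The hypothesis of (a) holds for some $N\geq1$ if and only if $\mathcal S$ has a uniformly complete training set.*

For hereditary classes of arity at most two, this is a doubling rule: what holds up to size $2N$ holds at all sizes. Trying $N=1,2,\dots$ finds a certified training set whenever a uniformly complete one exists. Gripper passes with $N=9$, by keeping the mandatory objects and one further ball from each room that has one.

Reducibility cannot be replaced here by the absence of new colors.

**Proposition 1** (Proof in Appendix A.4). *There is a hereditary class of arity two in which the states with four to seven objects bring no new stable color, but a state with eight objects does.*

**What this means for decoding.** The embeddings of an object, and its membership in any $\mathcal{ALCI}$ concept, depend only on its stable color. Once either test succeeds, every concept that agrees with a network on $T$ agrees with it on all of $\mathcal S$. One certificate serves all depths, widths and weights, and it can be computed before training.

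**Limits.** The tests succeed only on classes with finitely many stable colors. Gripper and Ferry are such classes, whereas Blocksworld is not, since stable colors determine heights. The results concern the encoder and give no guarantee for the readout. We do not know whether the exponent in $M$ must grow with $L$.

## 5 RELATED WORK

**Size generalization of GNNs.** The finiteness of embeddings under max aggregation and their connection to modal logic are well understood (Schönherr & Lutz, 2025; Bonet, 2026; Kuusisto & Lutz, 2026). Wittig et al. (2026) obtain finite training sets from covers of a compact space of local structures. Closest to our work is Anonymous (2027), from which we take colors, twins and the two example domains. These results show that a finite cover exists. Ours recognize one, for a given class, from its small members.

**Cutoffs in verification.** Parameterized verification reduces systems of all sizes to small ones (Emerson & Namjoshi, 1995). Kaiser et al. (2010) and Abdulla et al. (2013) detect during exploration that a sufficient size has been reached. Our tests share this aim, but use closure under deletion in place of a transition relation. Theorem 1(b) adapts the standard domino encodings (Börger et al., 1997).

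**Bisimulation and substructures.** The persistence of a settled partition is the classical argument of Moore (1956). Simulation is due to Milner (1971). Keeping only simulation-maximal successors is a step in the minimization procedure of Bustan & Grumberg (2003), and Fine (1985) selects maximal points to build submodels of transitive frames. Our Lemma 3 combines maximal successors with saturation under small extensions, which yields an induced substructure with exact colors. Shapirovsky (2022) passes finiteness from frames down to their subframes at the cost of one variable, whereas Corollary 2 passes it up from small substructures. It is similar in spirit to the results of Schmerl & Trotter (1993) on indecomposable structures.

## 6 CONCLUSION

In a shrinkable class, a finite experiment can prove that a training set is complete. The experiment must refine colors until the training set is settled, which may take more rounds than the network has layers. If it stops earlier, a new color can be hidden at any size. If it does not, every missing color is revealed by some uncovered state of explicitly bounded size.

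## A PROOFS

Appendix A.1 proves three lemmas. The third is the main step of both Theorem 2 and Theorem 3.

### A.1 Faithful sets and saturation

**Lemma 1** (Criterion for faithfulness). *A set $X$ is $(t+1)$-faithful in $s$ if and only if, for every $o\in X$, every pattern in $\Pi_s^{(t)}(o)$ is given to $o$ by an atom that lies in $X$. Hence, for every $t$, unions of $t$-faithful sets are $t$-faithful.*

*Proof.* If $X$ is $(t+1)$-faithful, then it is $t$-faithful and $\Pi^{(t)}_{s[X]}(o)=\Pi^{(t)}_s(o)$ for all $o\in X$. This gives the condition.

Conversely, the condition for $t$ implies the condition for every $j\le t$, since colors determine earlier colors. If $X$ is $j$-faithful, the condition for $j$ gives $\Pi^{(j)}_{s[X]}(o)=\Pi^{(j)}_s(o)$ for all $o\in X$, so $X$ is $(j+1)$-faithful. Induction from $j=0$ proves the equivalence. The condition refers only to colors in $s$, so it is preserved by unions. □

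**Lemma 2** (Settled colors stay settled). *Let $T$ be settled at round $L$, and let $\mathcal U$ be the class of all states that $T$ covers at round $L$. Any two objects of states in $\mathcal U$ with equal round-$(L-1)$ colors have equal stable colors.*

*Proof.* We show for all $t\ge L$ that, within $\mathcal U$, equal round-$(t-1)$ colors imply equal round-$t$ colors. For $t=L$, both round-$L$ colors occur in $T$ and extend the same round-$(L-1)$ color, so they are equal.

Assume the claim for $t$, and take two objects with equal round-$t$ colors. They have equal sets $\Pi^{(t-1)}$. Atoms that give the same pattern have corresponding arguments with equal round-$(t-1)$ colors, and hence with equal round-$t$ colors. So the sets $\Pi^{(t)}$ are equal, and so are the round-$(t+1)$ colors. □

**Simulation.** Fix $t$. A relation between pairs (state, object) is a *$t$-simulation* if, whenever it relates $(s,o)$ to $(s',o')$:

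1. $c_s^{(t)}(o)=c_{s'}^{(t)}(o')$; and
2. for every atom $p(o_1,\dots,o_\kappa)$ of $s$ and every $i$ with $o_i=o$, there is an atom $p(o'_1,\dots,o'_\kappa)$ of $s'$ with $o'_i=o'$ such that $(s,o_j)$ is related to $(s',o'_j)$ for all $j$.

Let $\preceq$ be the union of all $t$-simulations. It is itself a $t$-simulation. It is a preorder, because the identity and compositions of $t$-simulations are $t$-simulations. When $s$ is fixed, we write $o_X$ for $(s[X],o)$. We use two facts.

**(F1)** *If $X\subseteq Y$ are $t$-faithful in $s$ and $o\in X$, then $o_X\preceq o_Y$.* The inclusion of $X$ in $Y$ preserves atoms and round-$t$ colors, so it is a $t$-simulation.

**(F2)** *Objects with equal stable colors are related by $\preceq$ in both directions.* An atom at one of them is matched, for each round, by an atom at the other that gives the same pattern. States are finite, so one atom matches in infinitely many rounds, and hence in all. Equality of stable colors is therefore a $t$-simulation.

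**Lemma 3** (Saturation). *Let $\mathcal W$ be a family of $t$-faithful sets of $s$ such that every atom lies in one of them, and let $X$ be $t$-faithful. Call $o\in X$ saturated in $X$ if*
$$o_{X\cup W}\preceq o_X\qquad\text{for all }W\in\mathcal W.$$
*If the set $Z$ of saturated objects is nonempty, then it is $(t+1)$-faithful in $s$.*

*Proof.* All sets $X\cup W$ are $t$-faithful by Lemma 1. Fix $o\in Z$, a predicate $p$ and a position $i$. Call a $p$-atom with $o$ in position $i$ a *link*. For links $a$ in $Y$ and $a'$ in $Y'$, write $a_Y\preceq a'_{Y'}$ if $\preceq$ holds argument by argument.

Let $a$ be any link of $s$, and choose $W\in\mathcal W$ in which it lies. Since $o$ is saturated, there is a link $a'$ in $X$ with
$$a_{X\cup W}\preceq a'_X.$$
There are finitely many links in $X$, so we may take $a'_X$ maximal among them in this preorder. As $X$ and $X\cup W$ are $t$-faithful, $a$ and $a'$ give the same pattern in $\Pi_s^{(t)}(o)$. By Lemma 1, it remains to show that $a'$ lies in $Z$.

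Let $W'\in\mathcal W$ be arbitrary. Since $o$ is saturated, there is a link $a''$ in $X$ with $a'_{X\cup W'}\preceq a''_X$. Together with (F1),
$$a'_X\preceq a'_{X\cup W'}\preceq a''_X.$$
Maximality gives $a''_X\preceq a'_X$, and therefore $a'_{X\cup W'}\preceq a'_X$. Since $W'$ was arbitrary, every argument of $a'$ is saturated. □

### A.2 Proof of Theorem 1

*Part (a).* We use binary predicates $h$ and $e$. A *hub* is an additional object $z$ with $e(z,x)$ for all other objects $x$. Let $\mathcal P$ consist of the disjoint unions of directed $h$-paths, with or without a hub, and the hub alone. This class is hereditary. Round $L$ has finitely many colors, so some finite $T\subseteq\mathcal P$ covers all of $\mathcal P$ at round $L$.

For $m\ge3$, add to $\mathcal P$ the directed $h$-cycle of length $m$, with and without a hub. The class remains hereditary, and its states with fewer than $m$ objects belong to $\mathcal P$. The hub of the cycle satisfies
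$$C_0=\exists e.\top\sqcap\forall e.\exists h.\top.$$
No object in $\mathcal P$ does, since every path has a last element. Membership in $C_0$ is determined by the round-$2$ color, so $T$ is not complete for $L$ layers.

*Part (b).* It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane (Gurevich & Koryakov, 1972). Given the tiles, take one unary predicate per tile, and call an object a *cell* if it carries a tile. A universal sentence can express that:

- every object carries at most one tile;
- $e(x,y)$ holds exactly when $y$ is a cell and $x$ is not;
- $h$ and $v$ are partial functions on cells that respect the horizontal and vertical matching rules;
- $h(v(x))=v(h(x))$ whenever both sides are defined.

Let $C=\exists e.\top\sqcap\forall e.(\exists h.\top\sqcap\exists v.\top)$. A periodic tiling gives a finite model in which some object satisfies $C$, namely a tiled torus with a hub.

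Conversely, in any such model, $h$ and $v$ are total commuting maps on a finite nonempty set of cells. Choose $q\geq1$ with $h^{2q}=h^q$ and $v^{2q}=v^q$, and a cell $x$. Placing the tile of $h^{q+i}v^{q+j}(x)$ at $(i,j)\in\mathbb N^2$ gives a valid tiling with period $q$ in both directions, which extends to the plane.

Suppose completeness were decidable. For $N=1,2,\dots$, test the set of all models with at most $N$ objects. Some test succeeds, because round $L$ has finitely many colors. The resulting set contains an object satisfying $C$ if and only if some finite model does. This decides the tiling problem, a contradiction.

*Twins.* A two-bit R-GNN with shared weights computes $C$ at layer $2$. Its first bit says that the object has an $h$-successor and a $v$-successor. Its second bit says that the object has an $e$-successor and that all its $e$-successors had the first bit set. Dropping $v$ gives $C_0$. So twins agree on these concepts, and both arguments apply to completeness in terms of twins. □

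### A.3 Proof of Theorem 2

Fix $s\in\mathcal S$ and put $b_t=b(bn)^t$, so that $M=2b_{L-1}$. Let $\mathcal W_t$ be the family of admissible $t$-faithful sets of $s$ with at most $b_t$ objects.

*Every atom lies in a member of $\mathcal W_t$, for all $t\le L-1$.* For $t=0$ this is (S1). Assume it for some $t\le L-2$, and use $t$-simulation and saturation with respect to $\mathcal W_t$.

Fix an object $o$, and choose $X_1\in\mathcal W_t$ in which $\mathsf{object}(o)$ lies. As long as $o$ is not saturated in $X_j$, choose $W\in\mathcal W_t$ such that $X_{j+1}=X_j\cup W$ satisfies
$$o_{X_{j+1}}\not\preceq o_{X_j}.\tag{1}$$
Each $X_j$ is admissible by (S2), is $t$-faithful by Lemma 1, and has at most $jb_t$ objects.

Suppose that $X_{n+1}$ is defined. Since $(n+1)b_t\le b_{t+1}\le M$, the set $T$ covers $s[X_1],\dots,s[X_{n+1}]$ at round $L$. So $o$ has the same round-$L$ color in $s[X_i]$ and $s[X_j]$ for some $i<j$. By Lemma 2, it has the same stable color in both. Then (F1) and (F2) give
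$$o_{X_{i+1}}\preceq o_{X_j}\preceq o_{X_i},$$
which contradicts (1). Hence $o$ is saturated in some $X_j$ with $j\le n$. By Lemma 3, $o$ belongs to a $(t+1)$-faithful set $Z(o)$ of at most $nb_t$ objects.

Now take any atom and, by (S1), an admissible set $D$ of at most $b$ objects in which it lies. The set $\bigcup_{o\in D}Z(o)$ is $(t+1)$-faithful and contains $D$, so it is admissible by (S3). It has at most $bnb_t=b_{t+1}$ objects, which completes the induction.

*Every $X\in\mathcal W_{L-1}$ is $L$-faithful.* Let $o\in X$ and $W\in\mathcal W_{L-1}$. The sets $X$ and $X\cup W$ are admissible and have at most $M$ objects, so $T$ covers both restrictions at round $L$. Both sets are $(L-1)$-faithful, so $o$ has the same round-$(L-1)$ color in them. By Lemma 2 and (F2), $o_{X\cup W}\preceq o_X$ for $(L-1)$-simulation. Thus every object of $X$ is saturated, and Lemma 3 shows that $X$ is $L$-faithful.

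*Conclusion.* Every object of $s$ belongs to some $X\in\mathcal W_{L-1}$. Its round-$L$ color in $s$ equals its color in $s[X]$, which occurs in $T$. So $T$ covers $s$ at round $L$. Lemma 2 now applies to $s$, to each $s[X]$ with $X\in\mathcal W_{L-1}$, and to the states of $T$. It shows that every stable color of $s$ occurs in $T$, and that every $X\in\mathcal W_{L-1}$ is faithful. □

### A.4 Proofs of Corollary 2 and Proposition 1

The *quotient* of a state has its stable colors as objects and the images of its atoms as atoms. Every object has the same colors as its image. This follows by induction on the round, because objects with the same stable color have the same pattern sets.

*Proof of Corollary 2.* A state with at most $k$ stable colors has a quotient with at most $k$ objects. All such states together therefore have finitely many stable colors, say at most $n\geq1$. Let $b\ge2$ bound the arities, and put $M=2b(bn)^{n-1}$ and $F(k)=(k+1)M$.

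Suppose every restriction of $s$ with at most $F(k)$ objects has at most $k$ stable colors. Let $\mathcal S$ be the class of restrictions of $s$, and let $T$ consist of those with at most $M$ objects. Then $T$ has at most $n$ stable colors, so it is settled at some round $L\le n$. It covers its own states, so Theorem 2 applies. Every object of $s$ thus belongs to a faithful set of at most $M$ objects.

If $s$ had $k+1$ stable colors, the union of $k+1$ such sets would be a faithful set of at most $F(k)$ objects with at least $k+1$ stable colors. This contradicts the assumption. □

*Proof of Proposition 1.* Let $s$ have the objects $\{0,1\}^3$, and let $p_i(x,y)$ hold when $x$ and $y$ first differ in coordinate $i$. Let $\mathcal S$ consist of the restrictions of $s$ and the restrictions of quotients of proper restrictions of $s$. This class is hereditary.

Split a proper restriction of $s$ into two halves by the first coordinate. A nonempty half lies in one orbit of the automorphism group, unless it has three objects, in which case it meets two. If both halves have three objects, an automorphism exchanges them. So there are at most three stable colors, and the quotient has at most three objects. Hence every stable color of a state with at most seven objects occurs in a state with at most three.

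Call a nonempty set of objects *full* if each member has a $p_1$-neighbor, a $p_2$-neighbor and a $p_3$-neighbor in the set. The only full set of $s$ is the set of all eight objects. These objects share one stable color, and in any state where this color occurs, the objects that have it form a full set. A full set in a restriction of a quotient pulls back to a full set in the original state. So the color occurs in no state of $\mathcal S$ other than $s$. □

### A.5 Proof of Theorem 3

*Part (a).* Fix $s\in\mathcal S$, and let $\mathcal W_t$ now be the family of admissible $t$-faithful sets of $s$ with at most $N$ objects. The hypothesis gives the following reduction step.

**(R)** *If an atom lies in an admissible $t$-faithful set $Y$ of at most $bN$ objects, then it lies in some $Y'\subseteq Y$ that belongs to $\mathcal W_t$ and is faithful in $s[Y]$.*

Indeed, $s[Y]$ is $N$-reducible, and a set that is faithful in $s[Y]$ is $t$-faithful in $s$.

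We show by induction on $t$ that every atom lies in a member of $\mathcal W_t$. For $t=0$, apply (R) to the set given by (S1).

Assume the claim for $t$ and fix an object $o$. Among the sets $X\in\mathcal W_t$ that contain $o$, choose one for which $o_X$ is maximal under $t$-simulation. For any $W\in\mathcal W_t$, the set $X\cup W$ is admissible and $t$-faithful, and it has at most $2N\le bN$ objects. By (R), there is $X'\in\mathcal W_t$ that contains $o$ and is faithful in $s[X\cup W]$. By (F1) and (F2),
$$o_X\preceq o_{X\cup W}\preceq o_{X'}.$$
Maximality gives $o_{X'}\preceq o_X$, and hence $o_{X\cup W}\preceq o_X$. So $o$ is saturated in $X$. By Lemma 3, it belongs to a $(t+1)$-faithful set $Z(o)$ of at most $N$ objects.

For any atom, take $D$ as in (S1). The set $\bigcup_{o\in D}Z(o)$ is $(t+1)$-faithful, is admissible by (S3), and has at most $bN$ objects. Applying (R) with $t+1$ completes the induction.

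The state $s$ has finitely many sets of objects. So each atom lies in a set that belongs to $\mathcal W_t$ for infinitely many $t$, and such a set is faithful. Thus $s$ is $N$-reducible. Applying this to the atoms $\mathsf{object}(o)$ shows that every stable color of $s$ occurs in a state of $\mathcal S$ with at most $N$ objects.

*Part (b).* One direction is part (a). For the other, a uniformly complete training set is settled at some round and satisfies the hypothesis of Theorem 2. By that theorem, every state of $\mathcal S$ is $(M/2)$-reducible. □
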